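# The Minimax Cost of Sample-Free Priors in Density Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** The kernel stick-breaking process (KSBP) was introduced to replace a prior that depends on the observed predictors by one that does not. This article determines what such a replacement must cost when $p\ge n$ predictors consist of a $d$-dimensional signal plus small Gaussian noise in each coordinate. The true conditional density is a unit-variance normal location mixture, with mixing measure supported on $[-1,1]$ and $\beta$-Hölder in the predictors, $\beta\le1$. The risk is Kullback–Leibler prediction error averaged over the first $n$ subjects. We find the minimax risk over all sample-free priors, up to logarithms. When the total noise variance is one, it is $n^{-2\beta/(2\beta+d+2)}$, and a KSBP whose kernel acts on a random linear map of the predictors attains it. The earlier sample-dependent prior attains the unrestricted minimax rate $n^{-2\beta/(2\beta+d)}$, up to logarithms, if also $p\ge n^{4/(2\beta+d)}$. Being sample-free thus costs two dimensions. For linear regression on a two-factor design with the same noise, no sample-free prior sustains a posterior rate polynomially faster than $n^{-1/4}$ across sample sizes.

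**Keywords:** Conditional density estimation; Factor model; Hypercontractivity; Intrinsic dimension; Kernel stick-breaking process; Minimax rate; Prediction rule.

## 1. Introduction

The subject of this article is whether a prior for a conditional density $f(y\mid x)$, $x\in\mathbb R^p$, should be allowed to depend on the observed predictors $X=(x_1,\dots,x_n)$. The question arises naturally for mixtures $f(y\mid x)=\int f(y\mid\phi)\,dG_x(\phi)$, where a prior is needed for the whole collection $\{G_x\}$.

Dunson, Pillai and Park (2007) placed a Dirichlet process (DP) at each observed predictor value:

$$
G_x=\sum_{j=1}^n\frac{\gamma_jK(x,x_j)}{\sum_{l=1}^n\gamma_lK(x,x_l)}\,G_j^*,\qquad \gamma_j\overset{iid}\sim\text{gamma}(\kappa,n\kappa),\quad G_j^*\overset{iid}\sim DP(\alpha G_0). \tag{1}
$$

Dunson and Park (2008) objected that (1) changes form when subjects are added or removed. They proposed the KSBP,

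$$
G_x=\sum_{l=1}^\infty V_lK(x,\Gamma_l)\prod_{j<l}\{1-V_jK(x,\Gamma_j)\}\,G_l^*, \tag{2}
$$

whose weights $V_l$, locations $\Gamma_l$ and bases $G_l^*$ are drawn without reference to $X$. The dependent DPs of MacEachern (1999) and Griffin and Steel (2006) are sample-free in the same sense. When the predictor distribution and the conditional density vary independently, $X$ is ancillary for $f$, and one might expect the restriction to be harmless.

Existing rates support that expectation. Pati et al. (2013) and Norets and Pelenis (2014) proved consistency for predictor-dependent stick-breaking mixtures, and Norets and Pati (2017) obtained adaptive rates for kernel-weighted mixtures. Yang and Dunson (2016) showed that Gaussian process regression adapts to an unknown manifold without estimating it. Tang et al. (2024) extended this to sets of low box-counting dimension. In these last two papers the predictors lie exactly on the low-dimensional set and $p$ is fixed.

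There are also warnings. Robins and Ritov (1997) and Ritov et al. (2014) found that ignoring the design can spoil Bayesian estimation of functionals. Liang et al. (2007) discussed how predictors inform a regression when the two share parameters. Livni and Moran (2020) proved a limitation of priors chosen before the sample for PAC-Bayes analysis of thresholds. Qian et al. (2024) separated prediction with a known design from prediction with an adversarially revealed one. These results do not give the best rate available to sample-free priors for a nonparametric class with independent, identically distributed predictors.

We obtain that rate for $p\ge n$ noisy predictors and normal location mixtures of smoothness $\beta\le1$. If the signal has box-counting dimension $d$ and the noise has total variance $\delta^2\le n$, with small variance per coordinate, the average prediction risk is

$$
n^{-2\beta/(2\beta+d)}+(\delta^2/n)^{2\beta/(2\beta+d+2)},
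$$

up to logarithms. A version of (2) attains this rate. For sufficiently large $p$, prior (1) avoids the second term. The parameter space is a product, so no assumption links the design to the regression.

Section 2 gives the model. Section 3 presents the lower bound and the matching KSBP, and Section 4 treats prior (1). Section 5 considers posterior concentration at linear regressions, and Section 6 discusses the results. Proofs are in the Appendix.

## 2. Density Regression with Noisy Predictors

### 2.1 *Model and Special Cases*

The pairs $(x_i,y_i)$ are independent and identically distributed, with

$$
x_i=w_i+\sigma\xi_i,\qquad w_i\sim\nu,\quad \xi_i\sim N(0,I_p),\qquad \delta^2=p\sigma^2, \tag{3}
$$

where $w_i$ and $\xi_i$ are independent and unobserved.

Fix an integer $d\ge1$, a number $s\in[0,d]$, and a constant $B$ that is large enough in terms of $d$. Let $\mathcal D(d,s)$ contain every $\nu$ whose support $T$ lies in the unit ball and satisfies, for all $0<h\le1$:

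1. $T$ is covered by at most $Bh^{-d}$ sets of diameter at most $h$;
2. $T$ lies within distance $h$ of a linear subspace of dimension at most $Bh^{-s}$.

For $s=d$ the second condition follows from the first, and we obtain the usual class of box-counting dimension $d$. For $s=0$, expression (3) is a linear factor model. The value $\delta=1$ makes the total noise comparable in size to the signal.

Let $\varphi$ be the standard normal density, and write $f_G(y)=\int\varphi(y-\phi)\,dG(\phi)$. For $0<\beta\le1$, let $\mathcal F(\beta)$ contain every $f_0(y\mid x)=f_{G_x^0}(y)$ for which $G_x^0$ is a probability measure on $[-1,1]$ and

$$
W_1(G_x^0,G_{x'}^0)\le\|x-x'\|^\beta\qquad\text{for all }x,x'\in\mathbb R^p.
$$

Here $W_1$ is Wasserstein distance. Point masses give normal regression with a Hölder mean function. Given $(w_i,\xi_i)$, the response has density $f_0(\cdot\mid x_i)$, so it depends on the observed predictor and there is no measurement error.

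We assume throughout that

$$
n_0\le n\le p,\qquad 0<\sigma\le\sigma_0,\qquad \delta\le n. \tag{4}
$$

The positive constants $n_0,\sigma_0,c,C$ depend only on $\beta,d,s,B$ and, in upper bounds, on fixed hyperparameters. The values of $c$ and $C$ may change between occurrences.

### 2.2 *Prediction Rules and Risk*

A prediction rule is a conditional law $Q(dy\mid X)$ for $y=(y_1,\dots,y_n)$. Each prior gives one through its marginal likelihood. Its maximum risk is

$$
R_n(Q)=\sup_{(\nu,f_0)\in\mathcal D(d,s)\times\mathcal F(\beta)}\ \frac1n\,\mathrm E\,\mathrm{KL}\Big\{\bigotimes_{i=1}^nf_0(\cdot\mid x_i)\ \Big\|\ Q(\cdot\mid X)\Big\}.
$$

The rule is *sample-free* if

$$
Q(dy\mid X)=\int\prod_{i=1}^nF(dy_i\mid x_i)\,\Pi(dF), \tag{5}
$$

where $F$ is a jointly measurable random conditional distribution whose law $\Pi$ does not involve $X$. We allow $\Pi$ to depend on $n,p,\sigma,\beta,d,s$, and it need not be supported on mixtures. For such a rule, the chain rule identifies the risk with the Kullback–Leibler error of the posterior predictive distribution, averaged over sample sizes $0,\dots,n-1$.

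The marginalization property sought by Dunson and Park forces the form (5).

> **Lemma 1.** Let $Q_1,Q_2,\dots$ be rules for $1,2,\dots$ subjects. Suppose each is invariant under relabelling of subjects, and integrating $y_{n+1}$ out of $Q_{n+1}$ gives $Q_n$. Then one $\Pi$ satisfies (5) for all $n$ and Lebesgue almost all $X$.

Since $\sigma>0$, the exceptional set does not affect the risk.

## 3. Sample-Free Priors

### 3.1 *Lower Bound*

Define

$$
\epsilon_n=n^{-2\beta/(2\beta+d)},\qquad \eta_n=\min\big\{1,\ (\delta^2/n)^{2\beta/(2\beta+s+2)}\big\}.
$$

> **Theorem 1.** Under (4), every rule satisfies $R_n(Q)\ge c\,\epsilon_n$. Every sample-free rule satisfies
> $$R_n(Q)\ge c\left[\epsilon_n+\frac{\eta_n}{\{\log(e/\eta_n)\}^{s+2}}\right].$$

The first assertion is the classical bound, proved as in Yang and Barron (1999). For the second, we place the signal on circles in random planes. A draw from a sample-free prior is independent of those planes. The next lemma shows that it is then exponentially unlikely to follow an oscillation around a circle.

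> **Lemma 2.** Let $u,v$ be independent $N(0,I_p/p)$ vectors, and let $g:\mathbb R^p\to[-1,1]$ be measurable. For $r>0$ and an integer $L\ge1$, put
> $$\hat g_L(u,v)=\frac1{2\pi}\int_0^{2\pi}\cos(L\theta)\,\mathrm E_\xi\, g\{r(u\cos\theta+v\sin\theta)+\sigma\xi\}\,d\theta.$$
> If $q$ is a positive even integer, $t>0$ and $qr^2\sinh^2t<\delta^2$, then
> $$\big\{\mathrm E|\hat g_L(u,v)|^q\big\}^{1/q}\le e^{-Lt}.$$

No smoothness of $g$ is needed, and $p$ enters only through $\delta$. The moment inequality behind the lemma is a form of complex hypercontractivity (Janson, 1997); we prove it directly. Related information inequalities give communication lower bounds for estimating correlations (Hadar et al., 2019).

### 3.2 *An Optimal Kernel Stick-Breaking Process*

Let $m$ be geometric on the positive integers, and let $\tau$ and $\psi$ be log-normal, all independently. Given these, let $A$ be an $m\times p$ matrix with independent $N(0,\tau^2)$ entries. In (2), take

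$$
K(x,\Gamma)=\exp(-\psi\|Ax-\Gamma\|^2),\quad \Gamma_l\sim N(0,I_m),\quad V_l\sim\text{beta}(1,\lambda),\quad G_l^*\sim DP(\alpha G_0), \tag{6}
$$

with independent components. From now on $G_0$ is uniform on $[-1,1]$ and $f(y\mid x)=f_{G_x}(y)$. Linear maps of the predictors have been used in other priors by Tokdar et al. (2010) and Guhaniyogi and Dunson (2015). Here $A$ is updated with the other parameters.

> **Theorem 2.** Under (4), the KSBP (6) satisfies
> $$R_n(Q)\le C(\epsilon_n+\eta_n)\log^3n.$$

The prior does not involve $n,\sigma,\beta,d$ or $s$. It is therefore adaptively optimal among sample-free priors, up to logarithms.

The exponent has a simple interpretation. Projecting $x$ on a standard normal vector produces noise of standard deviation $\delta$. To resolve distance $h$ along a signal direction, the vector needs a component of size $\delta/h$ in that direction, which costs about $\delta^2/h^2$ in log prior probability. There can be $h^{-s}$ directions. Balancing $\delta^2h^{-s-2}$ against the approximation error $nh^{2\beta}$ gives $\eta_n$. Theorem 1 shows that no nonlinear construction improves this exponent.

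## 4. Sample-Dependent Priors

In (1), take $K(x,x')=\exp(-\psi\|x-x'\|^2)$, with independent log-normal priors on $\psi$ and $\kappa$.

The resulting rule uses all $n$ predictors at once, so we also consider a sequential version. It predicts $y_1$ by $f_{G_0}$. For $m=1,2,4,\dots$, it gives the responses with $m<i\le\min(2m,n)$ their marginal law under an independent copy of (1) built on $x_1,\dots,x_m$.

> **Theorem 3.** Under (4), prior (1) with these choices satisfies
> $$R_n(Q)\le C\big\{\epsilon_n+(\delta^2/\sqrt p)^\beta\big\}\log^2n.$$
> The sequential version satisfies the same bound with $\log^3n$.

Noise adds almost the same amount, $2\delta^2$, to every squared distance between distinct subjects, and this cancels in normalized Gaussian weights. El Karoui (2010) analysed this effect for kernel matrices. The remaining difficulty is that each subject is at distance zero from its own basis. The proof uses small values of $\kappa$ to switch off most bases at little cost in prior probability.

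The term $\eta_n$ exceeds $\epsilon_n$ when $\delta^2>n^{(d-s-2)/(2\beta+d)}$. Substitution in Theorems 1–3 gives two notable cases.

> **Corollary 1.** Let $s=d$ and let $n$ be sufficiently large.
>
> (i) If $\delta=1$ and $p\ge\max\{n,n^{4/(2\beta+d)}\}$, the smallest sample-free risk is $n^{-2\beta/(2\beta+d+2)}$, while prior (1) attains the unrestricted minimax risk $n^{-2\beta/(2\beta+d)}$, both up to logarithms.
>
> (ii) If $\delta^2=n$ and $p\ge n^{2+4/(2\beta+d)}$, every sample-free prior has risk at least $c$, while prior (1) has risk at most $C\epsilon_n\log^2n$.

For example, with $\beta=1$, $d=2$, $p=n$ and $\delta=1$, the two rates in (i) are $n^{-1/3}$ and $n^{-1/2}$.

Prior (1) is invariant under relabelling, and its sequential version is consistent as subjects are appended. In the cases of Corollary 1, either hypothesis of Lemma 1 alone therefore costs at most logarithms. The polynomial loss comes from requiring both.

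## 5. Posterior Concentration at Linear Regressions

The regression functions used for Theorem 1 oscillate. If we ask the posterior itself to concentrate, there is a barrier even for linear functions. Consider

$$
x=\tfrac12U(\cos\theta,\sin\theta)^\top+\sigma\xi,\qquad y\mid x\sim N(\vartheta^\top x,1), \tag{7}
$$

where $\theta$ is uniform on $[0,2\pi]$, $U$ is a $p\times2$ matrix with singular values in $[1/2,2]$, and $\|\vartheta\|\le1$. Let $\Pi_i$ be the posterior after $i$ subjects, and define

$$
D_i=\sup_{U,\vartheta}\ \mathrm E\int\mathrm{KL}\{f_0(\cdot\mid x)\,\|\,f(\cdot\mid x)\}\,\Pi_i(df),
$$

where the expectation includes a new predictor $x$. For priors on unit-variance normal regressions, this is half the posterior mean squared error.

> **Theorem 4.** Assume (4).
>
> (i) For every sample-free prior on conditional densities, $D_n+\sigma^2\le c$ implies
> $$(D_n+\sigma^2)\Big(1+\sum_{i=0}^{n-1}D_i\Big)\ge c\,\delta^2.$$
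>
> (ii) If $\delta=1$ and $p\ge n^3$, there is a prior depending on just two additional draws of $x$ for which $D_i\le C\log n/(i+1)$, $0\le i\le n$.

Take $\delta=1$ and fix $C_0>0$ and $a>1/2$. By part (i), once $n$ is large, no sample-free prior satisfies $D_i\le C_0(i+1)^{-a}$ for all $i\le n$. On the root mean square scale this is a barrier at $n^{-1/4}$, whereas part (ii) gives nearly $n^{-1/2}$.

## 6. Discussion

The KSBP (6) achieves, up to logarithms, the best rate open to any sample-free prior on the classes considered. That rate can be polynomially slower than the rate of the prior that the KSBP was designed to replace. The lower bound applies equally to Gaussian processes, trees and neural networks whose priors are specified without the predictors.

Joint models for $(x,y)$, such as that of Müller et al. (1996), are generally not of the form (5), because observing $X$ changes their distribution for $f$. They remain a fully Bayesian option to which the lower bound does not apply.

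The results have limits. The lower bounds concern performance across sample sizes, and do not exclude a prior that does well at one size by doing badly earlier. Theorems 2 and 3 concern prediction rather than posterior concentration. Sharp logarithmic factors, and matching rates for $\beta>1$ or $p<n$, are not obtained here.

## Appendix

**Proof of Lemma 1.**

Draw $x_i$ independently from $N(0,I_p)$ and the responses from the given rules. The hypotheses make $(x_i,y_i)_{i\ge1}$ an exchangeable sequence. By de Finetti's theorem, the pairs are independent given a random common law $P$. By the law of large numbers, the $x$-marginal of $P$ is almost surely $N(0,I_p)$. Take $F$ to be a regular conditional distribution of $y_1$ given $(P,x_1)$. Then both sides of (5) are versions of the conditional law of $y$ given $X$. ∎

**Proof of Lemma 2.**

For $z\in\mathbb C^p$, let $\varphi_\sigma(z)=(2\pi\sigma^2)^{-p/2}\exp\{-z^\top z/(2\sigma^2)\}$, without conjugation. For real $x$,

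$$
|\varphi_\sigma(x-z)|=\varphi_\sigma(x-\operatorname{Re}z)\exp\{\|\operatorname{Im}z\|^2/(2\sigma^2)\}. \tag{8}
$$

Hence $g_\sigma(z)=\int g(x)\varphi_\sigma(x-z)\,dx$ is entire, and $g_\sigma(\bar z)=\overline{g_\sigma(z)}$.

Put $w_\theta=r(u\cos\theta+v\sin\theta)$. The function $e^{\mathrm iL\theta}g_\sigma(w_\theta)$ is entire and $2\pi$-periodic in $\theta$. Shifting the contour gives

$$
\hat g_L(u,v)=e^{-Lt}\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}e^{\mathrm iL\theta}g_\sigma(w_{\theta+\mathrm it})\,d\theta.
$$

By rotation invariance of the pair $(u,v)$, each $w_{\theta+\mathrm it}$ has the law of $Z=r(u\cosh t+\mathrm iv\sinh t)$. By Minkowski's inequality it suffices to show $\mathrm E|g_\sigma(Z)|^q\le1$.

Let $Z_l=r(u\cosh t+\mathrm i\varepsilon_lv\sinh t)$, $l=1,\dots,q$, where half the $\varepsilon_l$ equal $1$ and half equal $-1$. Set $\Delta(x_1,\dots,x_q)=\mathrm E\prod_l\varphi_\sigma(x_l-Z_l)$. By (8),

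$$
\int\mathrm E\prod_l|\varphi_\sigma(x_l-Z_l)|\,dx=\mathrm E\exp\{qr^2\sinh^2t\,\|v\|^2/(2\sigma^2)\},
$$

which is finite because $qr^2\sinh^2t<p\sigma^2$. Thus $\Delta$ is integrable, and Fubini's theorem gives

$$
\mathrm E|g_\sigma(Z)|^q=\int\prod_lg(x_l)\,\Delta(x_1,\dots,x_q)\,dx. \tag{9}
$$

The Fourier transform of $\Delta$ at $(\omega_1,\dots,\omega_q)$ is

$$
\exp\Big\{-\frac{\sigma^2}2\sum_l\|\omega_l\|^2-\frac{r^2\cosh^2t}{2p}\Big\|\sum_l\omega_l\Big\|^2+\frac{r^2\sinh^2t}{2p}\Big\|\sum_l\varepsilon_l\omega_l\Big\|^2\Big\}.
$$

Since $\|\sum_l\varepsilon_l\omega_l\|^2\le q\sum_l\|\omega_l\|^2$, the exponent is a real negative definite quadratic form. Therefore $\Delta$ is a normal probability density, and (9) is at most one. ∎

**Proof of Theorem 1.**

*Step 1: arbitrary rules.* Let $\nu$ be uniform on $[0,1/d]^d\times\{0\}$. The first $d$ coordinates of $x$, written $x_{1:d}$, have density at least $c$ on this cube. Divide it into $J^d$ equal cubes $C_j$, where $J=\lceil n^{1/(2\beta+d)}\rceil$. For $\omega\in\{0,1\}^{J^d}$, consider unit-variance normal regression with mean

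$$
\mu_\omega(x)=J^{1-\beta}\sum_j\omega_j\operatorname{dist}(x_{1:d},C_j^c).
$$

This function is $J^{1-\beta}$-Lipschitz with values in $[0,J^{-\beta}]$, so the model lies in $\mathcal F(\beta)$.

For uniform $\omega$, the average divergence is minimized by the mixture over $\omega$. Hence $nR_n(Q)$ is at least the mutual information $I(\omega;y\mid X)=\sum_jI(\omega_j;y\mid X)$. With probability at least $1/2$, the concentric cube of half the side length in $C_j$ contains at least $cJ^{2\beta}$ observations. The mean vectors for $\omega_j=0$ and $\omega_j=1$ are then at distance at least $c$. Each summand is therefore at least $c$, and $R_n(Q)\ge cJ^d/n\ge c\epsilon_n$.

*Step 2: choice of scale.* Now let $Q$ be sample-free. For a small constant $h_0$, put

$$
h=\min\{h_0,(\delta^2/n)^{1/(2\beta+s+2)}\},\qquad a=h^\beta/6,\qquad L=\lceil\log(32e/a)\rceil,
$$

$$
r=hL\le\tfrac12,\qquad k=\lfloor r^{-s}\rfloor,\qquad M=2^{-18}\,\frac{nh^{2\beta}}{kL^{s+2}}.
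$$

We have $h^{2\beta}\ge c\eta_n$ and $L\le C\log(e/\eta_n)$, so it suffices to prove $R_n(Q)\ge ch^{2\beta}/L^{s+2}$.

If $M<5$, then $h^{2\beta}/L^{s+2}\le C\min(h^{2\beta},h^{-d}/n)\le C\epsilon_n$, and Step 1 applies. Assume $M\ge5$. Using $\delta^2\ge nh^{2\beta+s+2}$, $k\ge r^{-s}/2$ and $n\le p$, we obtain

$$
M\le\frac{\delta^2}{4r^2},\qquad M\le\frac{na^2}{2^{12}k},\qquad 2k\le\frac p{16}. \tag{10}
$$

Moreover, $\sigma\sqrt{\log 2k}/h$ can be made smaller than any fixed constant. If $h<h_0$, this follows for small $h_0$ from $\sigma\le\delta/\sqrt n\le h^{1+\beta}$ and $k\le h^{-d}$. If $h=h_0$, it follows by then choosing $\sigma_0$ small.

*Step 3: designs.* Let $U=(u_1,v_1,\dots,u_k,v_k)$ have independent $N(0,I_p/p)$ columns. Let $\mathcal U$ be the event that its singular values lie in $[1/2,2]$. All singular values are within $\sqrt{2k/p}+t$ of one with probability at least $1-2e^{-pt^2/2}$ (Davidson and Szarek, 2001). Hence $\Pr(\mathcal U)\ge1/2$.

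Let $\nu_U$ be the law of $r(u_j\cos\theta+v_j\sin\theta)$, with the label $j\in\{1,\dots,k\}$ and the angle $\theta$ independent and uniform. On $\mathcal U$, its support consists of $k$ curves of length at most $4\pi r$ in the ball of radius $2r$. At scales $b\ge4r$, one covering set and the zero subspace suffice. At scales $b<4r$, it suffices to use $17kr/b\le17\cdot4^{d-1}b^{-d}$ sets and a subspace of dimension $2k\le2\cdot4^sb^{-s}$. Thus $\nu_U\in\mathcal D(d,s)$.

*Step 4: regression functions.* For $U\in\mathcal U$, let $U^+=(U^\top U)^{-1}U^\top$. Regard successive pairs of coordinates of $U^+x/r$ as complex numbers $\zeta_1(x),\dots,\zeta_k(x)$. Define

$$
\chi(\zeta)=\big(1-2\big||\zeta|-1\big|\big)_+\frac{1+\cos(L\arg\zeta)}2,\qquad \mu_U(x)=a\max_l\chi\{\zeta_l(x)\}.
$$

The function $\chi$ is $3L$-Lipschitz and each $\zeta_l$ is $(2/r)$-Lipschitz. Hence

$$
|\mu_U(x)-\mu_U(x')|\le a\min(1,6\|x-x'\|/h)\le\|x-x'\|^\beta,
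$$

so the model $N\{\mu_U(x),1\}$ lies in $\mathcal F(\beta)$.

For a subject with label $j$ and angle $\theta$, the value of $\mu_U$ without noise is $\mu^*=a(1+\cos L\theta)/2$. Each coordinate of $\sigma U^+\xi/r$ is centred normal with standard deviation at most $2\sigma/r$. The Gaussian maximal inequality and Step 2 give

$$
\mathrm E|\mu_U(x)-\mu^*|\le Ca\sigma\sqrt{\log2k}/h\le a/16.
$$

Let $\Psi(\mu)=\int\operatorname{sgn}(y)\varphi(y-\mu)\,dy$. On $[0,1/6]$ we have $3/4\le\Psi'\le1$, so $\mathrm E\{\Psi(\mu^*)\cos L\theta\}\ge3a/16$. It follows that

$$
\mathrm E\{\operatorname{sgn}(y)\cos L\theta\mid U,j\}\ge a/8. \tag{11}
$$

*Step 5: comparison of two laws.* Consider two laws for $U$ and $(j_i,\theta_i,\xi_i,y_i)_{i\le n}$. Under both, the predictors are generated from $\nu_U$ and (3). Under $\mathbb P$, the matrix $U$ is conditioned on $\mathcal U$ and the responses follow Step 4. Under $\mathbb Q$, it is unconditioned and the responses follow $Q(\cdot\mid X)$. Then

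$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log2+nR_n(Q). \tag{12}
$$

Let $n_j$ count the subjects with label $j$, and put

$$
S_j=\sum_{i:j_i=j}\operatorname{sgn}(y_i)\cos L\theta_i,\qquad Y=\sum_{j=1}^k1\Big(n_j\ge\frac n{2k},\ S_j\ge\frac{an_j}{16}\Big).
$$

Under $\mathbb P$, the binomial Chernoff bound, Hoeffding's inequality, (10) and (11) show that each indicator vanishes with probability at most $e^{-n/(8k)}+e^{-4M}\le2e^{-5}$. Thus $\mathrm E_{\mathbb P}Y\ge0.9k$.

Under $\mathbb Q$, representation (5) lets us draw $F$ *independently of $U$*. Condition on $F$ and the labels. The $S_j$ are then independent, because the pairs $(u_j,v_j)$ are. Given also $(u_j,v_j)$, the terms of $S_j$ are independent with mean $\hat g_L(u_j,v_j)$, where $g(x)=\int\operatorname{sgn}(y)F(dy\mid x)$.

Apply Lemma 2 with $t=1$ and $q$ the largest even integer not exceeding $\delta^2/(2r^2)$. By (10), $q\ge M$, and Markov's inequality gives

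$$
\Pr\{\hat g_L(u_j,v_j)>a/32\}\le(32e^{-L}/a)^q\le e^{-M}.
$$

If instead $\hat g_L\le a/32$ and $n_j\ge n/(2k)$, Hoeffding's inequality bounds the probability of $S_j\ge an_j/16$ by $\exp\{-na^2/(2^{12}k)\}\le e^{-M}$.

Each indicator therefore has conditional mean at most $2e^{-M}$, so $\mathrm E_{\mathbb Q}e^{MY}\le3^k$. The variational inequality for relative entropy yields

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\ge M\,\mathrm E_{\mathbb P}Y-\log\mathrm E_{\mathbb Q}e^{MY}\ge0.9Mk-k\log3.
$$

With (12) and $M\ge5$, we conclude that $R_n(Q)\ge Mk/(2n)=2^{-19}h^{2\beta}/L^{s+2}$. ∎

**Preliminaries for Theorems 2 and 3.**

For signed measures on $[-1,1]$, define $\|G\|_*^2=\int f_G(y)^2/\varphi(|y|+1)\,dy$. Let $\bar G_w=\mathrm E_\xi G^0_{w+\sigma\xi}$. We need three facts, valid uniformly in the probability measures $G,G'$ on $[-1,1]$ and in $w,w'$:

- (a) $\mathrm{KL}(f_G\|f_{G'})\le\|G-G'\|_*^2\le CW_1(G,G')^2\le C$.
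- (b) $\|\bar G_w-\bar G_{w'}\|_*\le C\|w-w'\|^\beta$ and $\mathrm E\|G^0_{w+\sigma\xi}-\bar G_w\|_*^2\le C\sigma^{2\beta}$.
- (c) If $G^*\sim DP(\alpha G_0)$, then $\Pr(\|G^*-G\|_*\le1/n)\ge\exp(-C\log^2n)$.

For (a), bound relative entropy by the chi-squared divergence and use $f_{G'}(y)\ge\varphi(|y|+1)$. Also, $|f_G(y)-f_{G'}(y)|\le\ell(y)W_1(G,G')$ with $\ell(y)=(|y|+1)e^{|y|}\varphi(y)$, and $\ell(y)^2/\varphi(|y|+1)$ is integrable.

The first part of (b) follows from (a) by convexity. For the second, fix $y$. The function $\xi\mapsto f_0(y\mid w+\sigma\xi)/\{\ell(y)\sigma^\beta\}$ is $\beta$-Hölder with constant one. Since $t^\beta\le1+t$, it is within one of its 1-Lipschitz infimal convolution. The Gaussian Poincaré inequality bounds its variance by four. Integrating over $y$ gives the claim.

For (c) we use moment matching, as in Ghosal and van der Vaart (2001). By Carathéodory's theorem, some $G'$ with at most $m$ atoms shares the first $m-1$ moments of $G$. On the complex circle $|\phi|=2$ we have $|\varphi(y-\phi)|\le\varphi(y)e^{2|y|+2}$. Cauchy's estimate for the Taylor remainder therefore gives $\|G-G'\|_*\le C2^{-m}$, which is at most $1/(2n)$ for $m=\lceil C\log n\rceil$.

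Write $G'$ in stick-breaking form with $m$ fractions, the last equal to one. Suppose the first $m$ fractions and atoms of $G^*$ are within $n^{-2}$ of those of $G'$. Coupling the successive allocations gives $W_1(G^*,G')\le(2m+1)n^{-2}$. These $2m$ independent conditions each have probability at least $n^{-C}$, which proves (c).

Finally, let $\Pi$ be either prior on $\{G_x\}$, including its auxiliary parameters. For any probability measure $\rho\ll\Pi$, Jensen's inequality gives the standard bound (Barron, 1998)

$$
\mathrm{KL}\Big\{\bigotimes_if_0(\cdot\mid x_i)\Big\|Q(\cdot\mid X)\Big\}\le\mathrm{KL}(\rho\|\Pi)+\sum_i\mathrm E_\rho\,\mathrm{KL}(f_{G^0_{x_i}}\|f_{G_{x_i}}).
$$

Here $\rho$ may depend on all the $(w_i,\xi_i)$. By (a) and (b), the expectation of the left side is at most

$$
\mathrm E\,\mathrm{KL}(\rho\|\Pi)+2\sum_i\mathrm E\,\mathrm E_\rho\|G_{x_i}-\bar G_{w_i}\|_*^2+Cn\sigma^{2\beta}. \tag{13}
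$$

Taking $\rho=\Pi$ shows that $R_n(Q)\le C$. The same choice shows that an event of probability $1/n$ contributes at most $C$ to (13).

**Proof of Theorem 2.**

We may assume $\delta^2<n$. Let

$$
h=\max\{n^{-1/(2\beta+d)},(\delta^2/n)^{1/(2\beta+s+2)}\}\in[1/n,1].
$$

Then $h^{-d}\le nh^{2\beta}$, $\delta^2h^{-s-2}\le nh^{2\beta}$ and $\sigma^2\le h^{s+2}$.

Partition $T$ into $N\le Bh^{-d}$ cells of diameter at most $h$, with representatives $z_1,\dots,z_N$. Let $P$ be the orthogonal projection on a subspace of dimension $k\le Bh^{-s}$ within distance $h$ of every point of $T$. Put

$$
b=h\sqrt{\log n},\qquad \tau_0=\min(1,h/\delta),\qquad |v|_\tau^2=\tau^2\|v\|^2+\|Pv\|^2.
$$

We have $\mathrm E|\sigma\xi|_{\tau_0}^2=\tau_0^2\delta^2+k\sigma^2\le Ch^2$. By Gaussian concentration, $|\sigma\xi_i|_{\tau_0}\le Cb$ for all $i$ with probability at least $1-1/n$. Work on this event. For $\tau\le\tau_0$,

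$$
\|w_i-z_j\|-Cb\le|x_i-z_j|_\tau\le\sqrt2\|w_i-z_j\|+Cb. \tag{14}
$$

We construct $\rho$ in three stages, whose relative entropies add by the chain rule.

First, condition on $m=\lceil C_1\log n\rceil$, $\tau\in[\tau_0/2,\tau_0]$ and $\psi mb^2\in[1,2]$. Since $\tau_0\ge n^{-3/2}$, this costs at most $C\log^2n$.

Second, draw the rows of $A$ independently from $N(0,\tau^2I_p+P)$. The cost is

$$
\frac{mk}2\{\tau^{-2}-\log(1+\tau^{-2})\}\le Cmh^{-s}(1+\delta^2/h^2)\le Cnh^{2\beta}\log n.
$$

For each fixed $v$, $\|Av\|^2$ now has the law of $|v|_\tau^2\chi_m^2$. For large $C_1$, a union bound shows that, with probability at least $1-1/n$,

$$
\tfrac12m|v|_\tau^2\le\|Av\|^2\le2m|v|_\tau^2 \tag{15}
$$

for all the vectors $x_i-z_j$ and $z_j$. If (15) fails, leave the other parameters at their prior. This contributes at most $C$ to (13).

Third, on (15), assign $J=\lceil C_2\log n\rceil$ of the first $NJ$ components to each cell. For a component $l$ assigned to cell $j$, condition on

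$$
V_l\ge1/2,\qquad \|\Gamma_l-Az_j\|_\infty\le1/(2n),\qquad \|G_l^*-\bar G_{z_j}\|_*\le1/n.
$$

Since $\|Az_j\|^2\le4m$, the location condition has probability at least $\exp(-Cm\log n)$. With (c), the total cost of this stage is at most $CNJ\log^2n\le Cnh^{2\beta}\log^3n$.

For such a component, $\psi^{1/2}\|\Gamma_l-Az_j\|\le1$. Expressions (14) and (15) then give

$$
K(x_i,\Gamma_l)\ge c\ \text{ if $w_i$ is in cell $j$},\qquad K(x_i,\Gamma_l)\le n^{-3}\ \text{ if }\|w_i-z_j\|\ge Ch\log n.
$$

The stick remaining at $x_i$ after $NJ$ components is at most $(1-c/2)^J$, which is at most $1/n$ for large $C_2$. Components from distant cells have total weight at most $NJn^{-3}\le C/n$. By (b) and convexity,

$$
\|G_{x_i}-\bar G_{w_i}\|_*\le C(h\log n)^\beta+C/n.
$$

Thus (13) is at most $Cnh^{2\beta}\log^3n$, and $h^{2\beta}=\max(\epsilon_n,\eta_n)$. ∎

**Proof of Theorem 3.**

Put $h^2=n^{-2/(2\beta+d)}+\delta^2p^{-1/2}\log n$. We may assume $h\le1$. Note that $h\ge1/n$ and $h\ge\sigma$. For $i\ne j$,

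$$
\|x_i-x_j\|^2=\|w_i-w_j\|^2+2\sigma(w_i-w_j)^\top(\xi_i-\xi_j)+\sigma^2\|\xi_i-\xi_j\|^2.
$$

With probability at least $1-1/n$, simultaneously for all pairs, the middle term is at most $C\sigma\|w_i-w_j\|\sqrt{\log n}$ in absolute value, and the last is within $C\sigma^2(\sqrt{p\log n}+\log n)$ of $2\delta^2$. On this event,

$$
\big|\|x_i-x_j\|^2-2\delta^2-\|w_i-w_j\|^2\big|\le\tfrac12\|w_i-w_j\|^2+Ch^2\qquad(i\ne j). \tag{16}
$$

We treat both rules together. Let the bases be at $x_1,\dots,x_m$, where either $m=n$ and all responses are predicted, or the responses form the block following $m$.

Partition $T$ into $N\le Bh^{-d}\le Bn\epsilon_n$ cells of diameter at most $h$, with probabilities $\nu_1,\dots,\nu_N$. Select one of the first $m$ subjects from each cell containing any of them. Call a subject covered if its cell contains a selected subject. In the first case everyone is covered. In the second, the expected number of uncovered subjects in the block is at most $m\sum_j\nu_j(1-\nu_j)^m\le N$, and they contribute at most $CN$ to (13).

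The common rate of the $\gamma_j$ cancels in (1), so take it to be one. Let $\rho$ be the prior conditioned on

- $\psi\in[h^{-2},2h^{-2}]$ and $\kappa\in[n^{-6},2n^{-6}]$;
- $\gamma_j\in[1,2]$ and $\|G_j^*-\bar G_{w_j}\|_*\le1/n$ for selected $j$;
- $\gamma_j\le\exp(-n^5)$ for all other $j\le m$.

For $\kappa\le1$, we have $\Pr(1\le\gamma_j\le2)\ge c\kappa$ and $\Pr(\gamma_j\le t)\ge e^{-t}t^\kappa$. The last group of conditions therefore has joint probability at least $c$, given $\kappa$ in the stated range. With (c), we obtain $\mathrm{KL}(\rho\|\Pi)\le CN\log^2n$.

Consider a covered subject $i$, and let $j$ be selected from its cell. By (16), $\|x_i-x_j\|^2\le2\delta^2+Ch^2$; this also holds if $j=i$. In particular $K(x_i,x_j)\ge\exp(-Cn^4)$, so unselected bases have total weight at most $n\exp(Cn^4-n^5)\le1/n$.

If $l$ is selected and $\|w_i-w_l\|^2\ge C_3h^2\log n$, then $l\ne i$, and (16) gives

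$$
\frac{\gamma_lK(x_i,x_l)}{\gamma_jK(x_i,x_j)}\le2\exp(C-\tfrac12C_3\log n)\le n^{-2}
$$

for large $C_3$. Hence $\|G_{x_i}-\bar G_{w_i}\|_*^2\le C(h^2\log n)^\beta$.

Expression (13) is therefore at most

$$
CN\log^2n+Cn(h^2\log n)^\beta\le Cn\{\epsilon_n+(\delta^2/\sqrt p)^\beta\}\log^2n.
$$

For the sequential rule, sum over at most $C\log n$ blocks and add the bounded contribution of $y_1$. ∎

**Proof of Theorem 4.**

(i) We may assume $\sum_{i<n}D_i<\infty$. Define $\mathbb P$ and $\mathbb Q$ as in the proof of Theorem 1, with $k=1$, $r=1/2$, and true mean

$$
\vartheta^\top x=\tfrac12(U^+x)_1=\tfrac14\cos\theta+\sigma\vartheta^\top\xi.
$$

On $\mathcal U$ this is a model of the form (7). Under both laws, append a draw $f$ from the posterior $\Pi_n$. This leaves their relative entropy unchanged, so the chain rule and convexity give

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log2+\sum_{i<n}D_i. \tag{17}
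$$

Under $\mathbb Q$, the draw $f$ has law $\Pi$ and is independent of $U$.

Choose a Lipschitz map $\Lambda:[-1,1]\to[-1,1]$ with $\Lambda\{\Psi(t/4)\}=t$ for $|t|\le1$. Put $g_f(x)=\Lambda\{\int\operatorname{sgn}(y)f(y\mid x)\,dy\}$. By Pinsker's and Markov's inequalities, the event

$$
\mathcal A=\big\{(f,U):\mathrm E_{\theta,\xi}\{g_f(x)-\cos\theta\}^2\le\varepsilon^2\big\},\qquad \varepsilon^2=C(D_n+\sigma^2),
$$

has $\mathbb P(\mathcal A)\ge1/2$.

Let $L=\lfloor1/(400\varepsilon)\rfloor$, which is at least 3 by hypothesis, and put $g=\cos(L\arccos g_f)$. Concavity of sine gives $|\cos t-\cos\theta|\ge|t-\theta|\sin\theta/2$ for $t,\theta\in[0,\pi]$. Separating the event $|\sin\theta|<1/20$, we find that on $\mathcal A$,

$$
\mathrm E_{\theta,\xi}|g(x)-\cos L\theta|\le1/10+40L\varepsilon\le1/5.
$$

Consequently $\hat g_L\ge1/4$ on $\mathcal A$.

Apply Lemma 2 conditionally on $f$, with $t=3/L$ and $q$ the largest even integer not exceeding $\delta^2L^2/4$. Its hypothesis holds because $\frac14\sinh^2(3/L)<4/L^2$. We obtain $\mathbb Q(\mathcal A)\le(4e^{-3})^q\le e^{-q}$, which is also true if $q=0$. Therefore

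$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal A)\log\{1/\mathbb Q(\mathcal A)\}-\log2\ge\delta^2L^2/8-1-\log2.
$$

With (17), this gives $3+\sum_{i<n}D_i\ge c\delta^2/\varepsilon^2$, as required.

(ii) Let $\tilde X$ be the $p\times2$ matrix of the additional predictors, with angles $\theta_1,\theta_2$ and noise vectors forming $\tilde\Xi$. Let $\mu_b(x)$ be $x^\top\tilde Xb$ truncated to $[-1,1]$. Use the model $N\{\mu_b(x),1\}$, with $b$ uniform on $n^{-1}\mathbb Z^2\cap[-n^2,n^2]^2$.

Since $\sigma^2\le n^{-3}$, with probability at least $1-C/n$ we have

$$
|\sin(\theta_1-\theta_2)|\ge1/n,\qquad \|\sigma U^\top\tilde\Xi\|\le1/(32n),\qquad \|\tilde X\|\le C.
$$

The loss integrated over $x$ is bounded, so the complement contributes at most $C/n$. On this event, $U^\top\tilde X$ has smallest singular value at least $c/n$. Some grid point $b_0$ thus has $\|b_0\|\le Cn$ and $\|U^\top(\tilde Xb_0-\vartheta)\|\le C/n$. As $|\vartheta^\top w|\le1$,

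$$
|\mu_{b_0}(x)-\vartheta^\top x|\le C/n+\sigma|\xi^\top\tilde Xb_0|+\sigma|\xi^\top\vartheta|.
$$

Both normal terms have variance at most $C/n$, so $\mathrm E\exp[\{\mu_{b_0}(x)-\vartheta^\top x\}^2]\le1+C/n$. For $i\le n$ observations, the likelihood ratio of the truth to model $b_0$ therefore has second moment at most $C$ under $b_0$.

The posterior mass of $b$ is at most the square root of its likelihood ratio to $b_0$. Under $b_0$, its expectation is thus at most $\exp(-ci\|\mu_b-\mu_{b_0}\|^2)$, where the norm is $L^2$ for the design. The grid has at most $Cn^6$ points. For large $C_4$ and $i\ge1$, the set $\{b:\|\mu_b-\mu_{b_0}\|^2>C_4\log n/i\}$ has expected posterior mass at most $n^{-2}$ under $b_0$. By the Cauchy–Schwarz inequality, its expected mass under the truth is at most $C/n$. Hence $D_i\le C\log n/i$ for $1\le i\le n$, while $D_0\le C$. ∎

## References

Barron, A. R. (1998) Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*. Oxford University Press.

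Davidson, K. R. & Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

Dunson, D. B. & Park, J.-H. (2008) Kernel stick-breaking processes. *Biometrika*, **95**, 307-23.

Dunson, D. B., Pillai, N. & Park, J.-H. (2007) Bayesian density regression. *J. R. Statist. Soc.* B, **69**, 163-83.

El Karoui, N. (2010) On information plus noise kernel random matrices. *Ann. Statist.*, **38**, 3191-216.

Ghosal, S. & van der Vaart, A. W. (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, **29**, 1233-63.

Griffin, J. E. & Steel, M. F. J. (2006) Order-based dependent Dirichlet processes. *J. Am. Statist. Assoc.*, **101**, 179-94.

Guhaniyogi, R. & Dunson, D. B. (2015) Bayesian compressed regression. *J. Am. Statist. Assoc.*, **110**, 1500-14.

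Hadar, U., Liu, J., Polyanskiy, Y. & Shayevitz, O. (2019) Communication complexity of estimating correlations. In *Proc. 51st ACM Symposium on Theory of Computing*.

Janson, S. (1997) On complex hypercontractivity. *J. Funct. Anal.*, **151**, 270-80.

Liang, F., Mukherjee, S. & West, M. (2007) The use of unlabeled data in predictive modeling. *Statist. Sci.*, **22**, 189-205.

Livni, R. & Moran, S. (2020) A limitation of the PAC-Bayes framework. arXiv:2006.13508.

MacEachern, S. N. (1999) Dependent nonparametric processes. In *ASA Proceedings of the Section on Bayesian Statistical Science*.

Müller, P., Erkanli, A. & West, M. (1996) Bayesian curve fitting using multivariate normal mixtures. *Biometrika*, **83**, 67-79.

Norets, A. & Pati, D. (2017) Adaptive Bayesian estimation of conditional densities. *Econometric Theory*, **33**, 980-1012.

Norets, A. & Pelenis, J. (2014) Posterior consistency in conditional density estimation by covariate dependent mixtures. *Econometric Theory*, **30**, 606-46.

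Pati, D., Dunson, D. B. & Tokdar, S. T. (2013) Posterior consistency in conditional distribution estimation. *J. Mult. Anal.*, **116**, 456-72.

Qian, J., Rakhlin, A. & Zhivotovskiy, N. (2024) Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.

Ritov, Y., Bickel, P. J., Gamst, A. C. & Kleijn, B. J. K. (2014) The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.*, **29**, 619-39.

Robins, J. M. & Ritov, Y. (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*, **16**, 285-319.

Tang, T., Wu, N., Cheng, X. & Dunson, D. B. (2024) Adaptive Bayesian regression on data with low intrinsic dimensionality. arXiv:2407.09286.

Tokdar, S. T., Zhu, Y. M. & Ghosh, J. K. (2010) Bayesian density regression with logistic Gaussian process and subspace projection. *Bayesian Anal.*, **5**, 319-44.

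Yang, Y. & Barron, A. R. (1999) Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, **27**, 1564-99.

Yang, Y. & Dunson, D. B. (2016) Bayesian manifold regression. *Ann. Statist.*, **44**, 876-905.
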